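# Exact Detection Boundaries for Trending Coefficients with Persistent Common Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a local difference between the Lipschitz time-varying coefficients of two panel units can be if a test is to find it. Errors are Gaussian with known variance, and power is evaluated given the common regressors. These are stationary and mixing, with a memory polynomially shorter than the interval on which the units differ, so that the local design matrices converge. We prove a minimax lower bound which shows that, in a model with an intercept, the usual rate is lost once the memory exceeds an explicit threshold. An adaptive multiscale test with finite-sample family-wise error control attains the bound, including its constant, up to this threshold. For Gaussian autoregressive and two-state switching regressors, it also attains the bound beyond the threshold. These two regressors have identical autocovariances but different minimax rates, and scanning local constant estimators can be polynomially suboptimal for both.

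## 1 Introduction

Panel regressions with time-varying coefficients are used to ask whether units respond alike to a common variable and, if not, which units differ and when. Khismatullina and van der Sluis (2025), henceforth KS, propose a multiscale test for this purpose. For $N$ series of length $T$, their Proposition 4.3 states that the test detects a difference of size $c_T\sqrt{\log T/(Th_0)}$, $c_T\to\infty$, in one coefficient on an interval of length $2h_0$ in rescaled time. Their regressors are weakly dependent. Many common regressors, such as interest rates or indicators of a policy regime, move slowly.

In this paper, we ask how far this power guarantee can be sharpened, and how far it extends to slowly moving regressors. One might expect it to persist as long as the local design matrices converge to a positive definite limit. It does not. A Lipschitz intercept can partly follow a slow regressor and thereby hide a difference in slopes.

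Our main contribution is to determine the size of this effect. Let $m$ be the memory length of the regressors, $\Gamma$ their second moment matrix, $\sigma^2$ the error variance and $L$ the Lipschitz constant. Put
$$
\Lambda=\log(N^2/h_0),\qquad \tau=\sigma\sqrt{\frac{2\Lambda}{Th_0}},\qquad \mu=\frac{2Lm}{T}. \tag{1}
$$
We assume independent Gaussian errors with known variance, at most polynomially many units, $h_0\ge T^{-1/3+\nu}$ and $m\le T^{1-\nu}h_0$ for some $\nu>0$, and that $h_0\to0$ faster than any power of $1/\log T$. The smallest detectable difference in coefficient $d$ is then asymptotically equal to the following.

| Regime | Regressors | Boundary |
|---|---|---|
| $\mu/\tau\to0$ | any satisfying (B3) below | $\tau\sqrt{(\Gamma^{-1})_{dd}}$ |
| $\mu\asymp\tau$ | any satisfying (B3) below | the solution of equation (5) |
| $\mu/\tau\to\infty$ | intercept and two-state Markov chain | $(3\mu\tau^2)^{1/3}$ |
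| $\mu/\tau\to\infty$ | intercept and Gaussian AR(1) | $c_{\rm AR}^{-1/4}(\mu\tau)^{1/2}$ |

The constant $c_{\rm AR}$ is given in (6). The transition occurs at $m\asymp\sqrt{T\Lambda/h_0}$, long before the design matrices deteriorate. The last two regressors have the same autocovariances, so second moments do not even determine the rate. For these regressors and $m\le T^{2/3}$, we also show that the statistics of KS can miss a slope difference of size $T^{-\eta}m/T$, for every $\eta>0$.

We evaluate power given the regressors. This is the relevant notion when the regressors are treated as fixed, or when the trends may be related to them. It demands more than KS do, whose coefficient functions are non-random and whose regressors have a fixed law. Our lower bound therefore limits extensions of their proposition and does not contradict it. Remark 5.4 shows the same effect with non-random regressors.

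Three lines of work are relevant. First, exact detection constants for multiscale tests go back to Dümbgen and Spokoiny (2001), whose additive correction and mixture argument we use; see also Chan and Walther (2013). Enikeeva et al. (2020) obtain exact constants under dependent Gaussian errors, and Köhne and Mies (2025) obtain optimal rates under sub-Gaussian errors. Khismatullina and Vogt (2022) compare trend curves in panels. In these papers the signal cannot be offset by a second unknown function, and the rate is of the form $\sqrt{\log/(Th_0)}$.

Second, confounding between a regressor and a smooth component is well known. Phillips, Li and Gao (2017) study kernel estimation with integrated regressors, for which the local design matrix degenerates. Datta and Stein (2025) characterize when a constant slope between Gaussian random fields is consistently estimable. Our design matrices do not degenerate, and we obtain exact boundaries that depend on more than the covariance function.

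Third, deriving optimal weights from a convex program is a classical idea (Donoho, 1994; Armstrong and Kolesár, 2018). Our weights are close relatives of the penalized regression residuals of Armstrong, Kolesár and Kwon (2020). The new step is to evaluate such programs to first order along a persistent random design, uniformly over intervals, and to match the result with a lower bound.

Section 2 sets up the model and Section 3 the test. Section 4 contains the general results, Section 5 treats the two examples, and Section 6 concludes. All proofs are in the appendices.

A word on notation. A *run* is a set of consecutive integers. For a run $J$ we write $\widehat\Gamma_J=|J|^{-1}\sum_{t\in J}X_tX_t'$. We denote the Euclidean and maximum norms by $\|\cdot\|$ and $\|\cdot\|_\infty$. A vector function is $v$-Lipschitz if each of its coordinates is. The constants $c,C>0$ do not depend on $T$ and may change between lines. "With high probability" means with probability tending to one.

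## 2 The model framework

### 2.1 The model

We observe regressors $X=(X_1,\dots,X_T)$ in $\mathbb R^D$, with $D$ fixed, and responses
$$
Y_{it}=X_t'\beta_i(t/T)+\varepsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T .
$$
We describe persistence by $X_t=\xi(t/m)$, where $\xi$ is a fixed stationary process on $\mathbb R$ and $m=m_T$ is a positive integer. Bounded $m$ gives weakly dependent regressors. We fix a coordinate $d$ of interest. In the two main examples, $\xi=(1,\zeta)'$, $d=2$ and $Z_t=\zeta(t/m)$.

**Example 1 (switching).** The stationary process $\zeta$ takes the values $\pm1$ with equal probability and changes sign at the points of a Poisson process with rate $1/2$.

**Example 2 (autoregression).** The process $\zeta$ is the stationary solution of $\mathrm d\zeta=-\zeta\,\mathrm ds+\sqrt2\,\mathrm dB$, where $B$ is a standard Brownian motion. Thus $Z_t$ is a Gaussian AR(1) process with root $e^{-1/m}$.

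In both examples, $\mathbb EZ_t=0$ and $\mathbb EZ_tZ_{t+k}=e^{-|k|/m}$.

### 2.2 Preliminary steps

We first measure how well a unit difference in coefficient $d$ can be hidden. For a run $J$ and a speed $w>0$, let
$$
Q_J(w)=\min\Big\{\sum_{t\in J}(X_t'f_t)^2:\ f_{t,d}\ge1,\ \|f_{t+1}-f_t\|_\infty\le w\ \text{ on }J\Big\}, \tag{2}
$$
and write $Q_n=Q_{\{1,\dots,n\}}$. The feasible vectors $(X_t'f_t)_{t\in J}$ form a polyhedron. It has a unique point $r$ of minimal norm, and
$$
\sum_{t\in J}r_t\,X_t'f_t\ \ge\ \|r\|^2=Q_J(w)\quad\text{for every feasible }f. \tag{3}
$$

The analogue in continuous time is
$$
q_S(v)=\inf\Big\{\int_0^S(\xi(s)'f(s))^2\,\mathrm ds:\ f_d\ge1,\ f\text{ is $v$-Lipschitz}\Big\}.
$$
Restrictions of feasible paths are feasible. Hence $Q_J$ is superadditive in $J$, and $\mathbb Eq_S$ is superadditive in $S$. By Fekete's lemma we can define the *residual information*
$$
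\mathcal I(v)=\lim_{S\to\infty}\frac{\mathbb Eq_S(v)}S=\sup_{S>0}\frac{\mathbb Eq_S(v)}S . \tag{4}
$$
This function is nonincreasing. Averaging feasible paths shows that it is convex, and therefore continuous on $(0,\infty)$.

## 3 Testing procedure

### 3.1 Hypothesis formulation

As in KS, the local hypothesis $H_0^{[i,j]}(u,h)$ states that $\beta_i=\beta_j$ on $[u-h,u+h]$. The global hypothesis $H_0$ states that all $\beta_i$ coincide.

Let $\vartheta=1/\log T$. The grid $\mathcal G_T$ consists of all $(u,h)$ such that $h=\frac14(1+\vartheta)^{-k}\ge1/T$ for an integer $k\ge0$, $u$ is a multiple of $\vartheta h$, and $[u-h,u+h]\subseteq[0,1]$. The set of speeds $\mathcal W_T$ consists of the integer powers of $1+\vartheta$ in $[1/T,1]$.

### 3.2 Construction of the test statistic

For $(u,h)\in\mathcal G_T$, let $J=\{1\le t\le T:|t/T-u|\le h\}$. We solve (2) for each $w\in\mathcal W_T$ and for each coordinate in the role of $d$. Maximizing over the resulting vectors $r$, with $0/0=0$, gives
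$$
\widehat S_{ij}(u,h)=\max_r\frac{\big|\sum_{t\in J}r_t(Y_{it}-Y_{jt})\big|}{\sqrt2\,\sigma\|r\|}.
$$
The multiscale statistic is
$$
\widehat\Psi_T=\max_{i<j}\max_{(u,h)\in\mathcal G_T}\big\{\widehat S_{ij}(u,h)-\lambda(h)\big\},\qquad \lambda(h)=\sqrt{2\log(N^2/h)} .
$$

### 3.3 Critical values and decision rule

Let $\Phi_T$ be the same statistic with the $Y_{it}$ replaced by independent $N(0,\sigma^2)$ variables. Let $c_T(\alpha)$ be its $(1-\alpha)$-quantile given $X$, for a fixed $\alpha\in(0,1)$. This quantile can be simulated without recomputing the weights.

> **(T)** Reject $H_0^{[i,j]}(u,h)$ if $\widehat S_{ij}(u,h)-\lambda(h)>c_T(\alpha)$.

The rule uses none of $L$, $m$, $h_0$, $d$ or the law of $\xi$.

## 4 Theory

### 4.1 Assumptions

**(B1)** Given $X$, the errors are independent $N(0,\sigma^2)$ variables, and $\sigma$ is fixed and known.

**(B2)** The vector $\beta=(\beta_1,\dots,\beta_N)$ belongs to the class $\mathcal B$ in which every $\beta_i$ is $L$-Lipschitz, for a fixed $L>0$.

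**(B3)** The process $\xi$ is strictly stationary and càdlàg. It is absolutely regular ($\beta$-mixing), with coefficient at most $Ce^{-cs}$ at lag $s$. All moments of $\sup_{0\le s\le1}\|\xi(s)\|$ are finite, and $\Gamma=\mathbb E\xi(0)\xi(0)'$ is positive definite.

**(B4)** We have $2\le N\le T^C$. For some $\nu>0$, the scale $h_0=h_{0,T}$ satisfies $h_0\ge T^{-1/3+\nu}$, $m\le T^{1-\nu}h_0$ and $\log(1/h_0)/\log\log T\to\infty$.

The lower bound on $h_0$ is of the kind imposed in Assumption (A12) of KS. The bound on $m$ makes the design matrices at scale $h_0$ converge uniformly to $\Gamma$. Our lower bound carries over to any class of error distributions that contains (B1).

### 4.2 Theoretical results

Let $\mathcal A(\rho)$ be the set of $\beta\in\mathcal B$ such that $|\beta_{i,d}-\beta_{j,d}|\ge\rho$ on $I$, for some pair $i<j$ and some interval $I\subseteq[0,1]$ of length $2h_0$. As in the local alternatives of KS, the other coordinates need only be Lipschitz. With $\tau$ and $\mu$ from (1), define $\rho^*$ and $v^*$ by
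$$
(\rho^*)^2\,\mathcal I(\mu/\rho^*)=\tau^2,\qquad v^*=\mu/\rho^*. \tag{5}
$$

**Proposition 4.1.** *Let (B3) and (B4) hold, and put $\mathcal I_0=1/(\Gamma^{-1})_{dd}$.*

1. *We have $\mathcal I(v)\uparrow\mathcal I_0$ as $v\downarrow0$. Equation (5) has a unique solution, and $\tau/\sqrt{\mathcal I_0}\le\rho^*\le C(\tau+\mu)$.*
2. *If $\mu/\tau\to0$, then $\rho^*\sim\tau/\sqrt{\mathcal I_0}$.*
3. *If $\mu/\tau\to\infty$ and a coordinate of $\xi$ other than $d$ is identically one, then $\rho^*/\tau\to\infty$.*

Our first theorem shows that below $\rho^*$ no test has worst-case power above its size.

**Theorem 4.2 (Lower bound).** *Let (B1)–(B4) hold. For every $\eta\in(0,1)$,*
$$
\sup_\varphi\Big\{\inf_{\beta\in\mathcal A((1-\eta)\rho^*)}\mathbb E_\beta[\varphi\mid X]-\mathbb E_0[\varphi\mid X]\Big\}=o_p(1),
$$
*where the supremum is over all tests and $\mathbb E_0$ refers to $\beta=0$.*

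The tests in this theorem may use $L$, $m$, $h_0$ and the law of $\xi$, and they only have to decide whether $H_0$ holds. The next theorem shows that just above $\rho^*$ the rule (T) finds both the pair and the location.

**Theorem 4.3 (Attainment).** *Under (B1), the conditional probability given $X$ that (T) rejects a true local hypothesis is at most $\alpha$.*

*Let (B2)–(B4) hold as well. Assume either that $v^*$ is bounded, which is the case whenever $\mu=O(\tau)$, or that the regressors are those of Example 1 or 2. Then for every $\eta>0$,*
$$
\inf\ \mathbb P_\beta\big(\text{(T) rejects }H_0^{[i,j]}(u,h)\text{ for some }[u-h,u+h]\subseteq I\ \big|\ X\big)=1-o_p(1).
$$
*The infimum is over all $\beta\in\mathcal B$, pairs $i<j$ and intervals $I$ of length $2h_0$ such that $|\beta_{i,d}-\beta_{j,d}|\ge(1+\eta)\rho^*$ on $I$.*

For a slope in a model with an intercept, the rate $\tau$ is therefore attainable if and only if $m=O(\sqrt{T\Lambda/h_0})$.

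**Remark 4.4.** If $\mu/\tau\to0$, the proof of Theorem 4.2 works with the same constant path on every block, namely $\mathcal I_0$ times the $d$-th column of $\Gamma^{-1}$. The alternatives are then non-random, so the bound also holds for power averaged over $X$. Under our assumptions with bounded $m$, the separation of KS can thus be lowered to $(1+\eta)\tau\sqrt{(\Gamma^{-1})_{dd}}$, and the constant is best possible in their sense too.

## 5 Two regressors with the same autocovariances

Let $\Delta_S(y,c)$ be the root mean square distance on $[0,S]$ from a function $y$ to the set of $c$-Lipschitz functions. As in (4), define
$$
\kappa=\lim_{S\to\infty}\mathbb E\Delta_S(B,1)^2=\sup_S\mathbb E\Delta_S(B,1)^2,\qquad c_{\rm AR}=4\kappa\,\mathbb E(1+|G|)^{-2}, \tag{6}
$$
where $G$ is standard normal.

**Proposition 5.1.** *As $v\to\infty$, we have $\mathcal I(v)\sim1/(3v)$ in Example 1 and $\mathcal I(v)\sim c_{\rm AR}/v^2$ in Example 2. Moreover, $\pi/32\le\kappa\le5/16$.*

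The factor $1+|G|$ appears because small movements of the slope help the intercept to follow the regressor.

In both examples $\mathcal I$ is positive everywhere. Since $\mathcal I(v^*)/(v^*)^2=\tau^2/\mu^2$, the condition $\mu/\tau\to\infty$ forces $v^*\to\infty$. Solving (5) gives the following.

**Corollary 5.2.** *Let (B1), (B2) and (B4) hold, and let $\mu/\tau\to\infty$. The boundary in Theorems 4.2 and 4.3 satisfies*
$$
\rho^*\sim(3\mu\tau^2)^{1/3}\ \text{ in Example 1},\qquad \rho^*\sim c_{\rm AR}^{-1/4}(\mu\tau)^{1/2}\ \text{ in Example 2}.
$$

We next show that recalibrating the test of KS is not enough. In the examples, the long-run variance of $X_t\varepsilon_{it}$ is $\sigma^2$ times the identity. With this value inserted, their local statistics are
$$
S^{\rm KS}_{ij}(u,h)=\Big\|\frac1{\sigma\sqrt{Th}}\sum_{t=1}^TK\Big(\frac{t/T-u}h\Big)X_t(Y_{it}-Y_{jt})\Big\|_\infty ,
$$
where $K$ is a Lipschitz probability density supported on $[-1,1]$.

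**Theorem 5.3.** *Consider Example 1 or 2 under (B1), with $m\le T^{2/3}$ and $2\le N\le T^C$. Take a non-random grid of at most $T^C$ points with $[u-h,u+h]\subseteq[0,1]$ and $h\ge T^{-1/3+\nu}$. Let $\varphi$ reject when some $S^{\rm KS}_{ij}(u,h)$ exceeds a threshold, which may depend on $i,j,u,h$ and $X$.*

*For every $\eta>0$, with high probability there is a $\beta\in\mathcal B$ such that $\beta_{1,2}-\beta_{2,2}=T^{-\eta}m/T$ on all of $[0,1]$ and*
$$
\big|\mathbb E_\beta[\varphi\mid X]-\mathbb E_0[\varphi\mid X]\big|\le CT^{-\eta/2}\sqrt{\log T}.
$$

For instance, let $m=\lfloor T^{2/3}\rfloor$ and $h_0=e^{-\sqrt{\log T}}$, and ignore factors $T^{o(1)}$. The usual rate is $T^{-1/2}$. The true boundary is $T^{-4/9}$ for the switching regressor and $T^{-5/12}$ for the autoregression. The local constant scan needs at least $T^{-1/3}$.

**Remark 5.4.** Let $X_t=(1,(-1)^{\lceil t/m\rceil})'$ with $m$ even, and $d=2$. For this non-random design, under (B1), (B2) and (B4), the conclusions of Theorems 4.2 and 4.3 hold with
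$$
\mathcal I(v)=\frac2{3v}\big\{1-(1-v/2)_+^3\big\}.
$$
This describes the whole transition explicitly, and no conditioning is involved. The proof is at the end of Appendix B.

## 6 Conclusion

Convergence of the local design matrices does not secure the usual power when trending coefficients are compared given the regressors. What matters is how closely a Lipschitz path can follow the regressors, and equation (5) turns this into a detection boundary. We have proved the lower bound for all regressors satisfying (B3). When $v^*\to\infty$, we have proved that it is attained only for the two examples and the design of Remark 5.4. Exact boundaries under serially dependent errors and a closed form for $\kappa$ are left open.

## A Proofs

We use three auxiliary results, which are proved in Appendix B.

**Lemma A.1.** *Assume (B3). Let $W_t$ be a real function of $(X_{t+s})_{|s|\le Cm}$, the same function for all $t$, with each moment bounded uniformly in $T$. Let the weights $k_t$ be non-random, bounded by $C$, and zero outside a run of length $n\le T$. For all $\eta,A>0$, uniformly in the weights,*
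$$
\mathbb P\Big(\Big|\sum_tk_t(W_t-\mathbb EW_t)\Big|>T^\eta\sqrt{nm}\Big)=O(T^{-A}).
$$

**Lemma A.2.** *Under (B3), $\mathbb EQ_n(v/m)\le n\,\mathcal I(v)$ for all $n$, $m$ and $v$.*

**Proposition A.3.** *Let the assumptions of the second part of Theorem 4.3 hold, and let $v=v^*/a$ for a fixed $a>1$. Uniformly over runs $J\subseteq\{1,\dots,T\}$ with $|J|\ge Th_0$,*
$$
Q_J(v/m)\ge(1-o_p(1))\,|J|\,\mathcal I(v^*).
$$

Lemma A.1 and a union bound give
$$
\max\big\{\|\widehat\Gamma_J-\Gamma\|:\ J\subseteq\{1,\dots,T\}\text{ a run},\ |J|\ge mT^{\nu/2}\big\}=o_p(1). \tag{A.1}
$$
Moreover, if $\|f_{t+1}-f_t\|_\infty\le w$ on $J$ and $t_0\in J$, the triangle inequality gives
$$
\Big(\frac1{|J|}\sum_{t\in J}(X_t'f_t)^2\Big)^{1/2}\ge\big(f_{t_0}'\widehat\Gamma_Jf_{t_0}\big)^{1/2}-|J|\,w\,\big(D\operatorname{tr}\widehat\Gamma_J\big)^{1/2}. \tag{A.2}
$$

### Proof of Theorem 4.2

We find many blocks on which a difference is well hidden, turn them into admissible alternatives, and bound the likelihood ratio of their mixture. Put $\rho=(1-\eta)\rho^*$, and choose $\gamma\in(0,1)$ with $(1-\eta)(1+\gamma)(1+2\gamma)<1$.

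**Step 1.** Let $n=\lceil2(1+2\gamma)Th_0\rceil$, and take $M=\lfloor T/n\rfloor$ consecutive disjoint runs $J_k$ of length $n$. Call $k$ *good* if
$$
Q_{J_k}(v^*/m)\le(1+\gamma)\,n\,\mathcal I(v^*).
$$
By Lemma A.2 and Markov's inequality, this event has probability at least $\gamma/2$. The indicators of non-adjacent blocks have covariance at most $Ce^{-cn/m}\to0$, and $M\to\infty$. By Chebyshev's inequality, the number $M_0$ of good blocks is at least $\gamma M/4\ge c/h_0$ with high probability.

We fix a design with this property on which the maximum in (A.1) is below half the smallest eigenvalue of $\Gamma$.

**Step 2.** For a good $k$, let $f$ be a minimizer in $Q_{J_k}(v^*/m)$. The increments of $\rho f$ are at most $\rho v^*/m=2L(1-\eta)/T$. By (5), for large $T$,
$$
\sum_{t\in J_k}(\rho X_t'f_t)^2\le(1-\eta)^2(1+\gamma)\,n\tau^2\le4\sigma^2(1-\eta)\Lambda. \tag{A.3}
$$
Every $t_0\in J_k$ lies in a run $J\subseteq J_k$ of length $n_1=\lceil T^{1-\nu/2}h_0\rceil\ge mT^{\nu/2}$. Applying (A.2) to $\rho f$ on this run gives
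$$
\|\rho f_{t_0}\|\le C\big(\sqrt{\Lambda/n_1}+n_1/T\big)=o(h_0),
$$
because $Th_0^3\ge T^{3\nu}$ and $\Lambda\le C\log T$.

Interpolate $\rho f$ linearly between the points $t/T$, $t\in J_k$. Multiply the result by the trapezoid which vanishes at both ends of this interval and reaches one at distance $\gamma h_0$ from them. Extend the product by zero and call it $\delta_k$. Its Lipschitz constant is at most
$$
2L(1-\eta)+o(h_0)/(\gamma h_0)\le2L.
$$
Its $d$-th coordinate is at least $\rho$ on an interval of length $(n-1)/T-2\gamma h_0\ge2h_0$.

Let $N_0=\lfloor N/2\rfloor$. For good $k$ and $i\le N_0<j\le2N_0$, set $\beta_i=\delta_k/2$, $\beta_j=-\delta_k/2$ and all other coefficient functions to zero. Each of these alternatives lies in $\mathcal A(\rho)$. By (A.3),
$$
s_k^2:=\frac1{4\sigma^2}\sum_t\big(X_t'\delta_k(t/T)\big)^2\le(1-\eta)\Lambda .
$$

**Step 3.** In this step, expectations are under $\beta=0$ and given $X$. The likelihood ratio of the alternative $(k,i,j)$ is $A_{ik}A_{jk}$, where $A_{ik}=\exp(s_kG_{ik}-s_k^2/2)$ and the $G_{ik}$ are independent standard normal. The uniform mixture has likelihood ratio
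$$
\bar A=\frac1{M_0}\sum_{k\text{ good}}U_kV_k,\qquad U_k=\frac1{N_0}\sum_{i\le N_0}A_{ik},\qquad V_k=\frac1{N_0}\sum_{N_0<j\le2N_0}A_{jk}.
$$
Put $p=1+\eta$. For each $i\le N_0$ we have $U_k^\eta\le(A_{ik}/N_0)^\eta+(U_k-A_{ik}/N_0)^\eta$. The last term is independent of $A_{ik}$ and has mean at most one. Multiplying by $A_{ik}$ and averaging over $i$ yields
$$
\mathbb EU_k^p\le1+N_0^{-\eta}e^{p\eta s_k^2/2},
$$
and the same bound holds for $V_k$.

For independent centred variables $H_k$ and $1\le p\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum H_k|^p\le2\sum\mathbb E|H_k|^p$. We apply this to $H_k=U_kV_k-1$. Since $M_0N_0^2\ge ce^\Lambda$,
$$
\mathbb E|\bar A-1|^p\le CM_0^{-\eta}\big(1+N_0^{-2\eta}e^{\eta(1-\eta^2)\Lambda}\big)\le C\big(h_0^\eta+e^{-\eta^3\Lambda}\big)\to0 .
$$
The smallest power of any test $\varphi$ over $\mathcal A(\rho)$ is at most $\mathbb E\varphi\bar A\le\mathbb E\varphi+\mathbb E|\bar A-1|$. ∎

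### Proof of Theorem 4.3

If $H_0^{[i,j]}(u,h)$ is true, then $Y_{it}-Y_{jt}=\varepsilon_{it}-\varepsilon_{jt}$ on the corresponding run. The largest corrected statistic among the true hypotheses is therefore bounded by a variable with the conditional law of $\Phi_T$. This proves the first claim.

There are $O(\log^4T)$ combinations of bandwidth, speed and coordinate, and at most $(\log T)/h$ locations for bandwidth $h$. A union bound gives $\mathbb P(\Phi_T>x\mid X)\le C(\log T)^5e^{-x^2/2}$ for $x\ge0$. Hence $c_T(\alpha)\le C\sqrt{\log\log T}=o(\sqrt\Lambda)$.

Let $\rho=(1+\eta)\rho^*$ and $v=v^*/(1+\eta/2)$. By Proposition 4.1, $\rho\to0$ and $T\rho\to\infty$. For large $T$ there is thus a $w\in\mathcal W_T$ with
$$
\frac{2L}{T\rho}=\frac{v^*}{(1+\eta)m}\le w\le\frac vm .
$$
Every interval $I$ of length $2h_0$ contains a grid interval with $h\ge h_0/(1+\vartheta)^2$. Its run $J$ satisfies $|J|\sim2Th_0$, and $\lambda(h)\sim\sqrt{2\Lambda}$.

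By continuity, $\beta_{i,d}-\beta_{j,d}$ has constant sign on $I$. So one of the paths $\pm(\beta_i-\beta_j)(t/T)/\rho$ is feasible for $Q_J(w)$. By (3), $\widehat S_{ij}(u,h)$ is at least the absolute value of a conditionally normal variable with variance one and absolute mean at least
$$
\rho\sqrt{\frac{Q_J(w)}{2\sigma^2}}\ \ge\ \rho\sqrt{\frac{Q_J(v/m)}{2\sigma^2}}\ \ge\ (1+\eta-o_p(1))\sqrt{2\Lambda}.
$$
The last step uses Proposition A.3 and (5), and it is uniform in $J$. The threshold $\lambda(h)+c_T(\alpha)$ is at most $(1+o(1))\sqrt{2\Lambda}$. Since $\Lambda\to\infty$, the second claim follows. ∎

### Proof of Theorem 5.3

Put $\rho=T^{-\eta}m/T$ and
$$
\bar Z_t=\sum_{s=0}^{m-1}Z_{t-s}\Big/\sum_{s=0}^{m-1}e^{-s/m}.
$$
Let $\beta_1$ interpolate the values $\beta_1(t/T)=\rho(-\bar Z_t,1)'$ linearly, and let all other $\beta_i$ vanish. The denominator of $\bar Z_t$ is at least $m/e$, and $\max_{-m\le t\le T}|Z_t|=O_p(\sqrt{\log T})$. The Lipschitz constant of $\beta_1$ is therefore $O_p(T^{-\eta}\sqrt{\log T})$, so $\beta\in\mathcal B$ with high probability.

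By construction, $\mathbb E\bar Z_t=0$ and $\mathbb EZ_t\bar Z_t=1$. Both coordinates of $X_t(Z_t-\bar Z_t)$ thus have mean zero. By Lemma A.1, with high probability, passing from $0$ to $\beta$ shifts every coordinate inside every $S^{\rm KS}_{ij}(u,h)$ by at most
$$
C\rho\,T^{\eta/2}\sqrt m=CT^{-\eta/2}m^{3/2}/T\le CT^{-\eta/2}.
$$
Since $m/(Th)\le T^{-\nu}$, the same lemma shows that the conditional variances of these coordinates converge uniformly to $2\int K^2$.

We now use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). For a centred Gaussian vector $G$ in $\mathbb R^k$, $k\ge2$, with variances at least $c$, it states that
$$
\mathbb P(G\le y+a)-\mathbb P(G\le y)\le Ca\sqrt{\log k}\qquad(y\in\mathbb R^k,\ a>0),
$$
where $C$ depends only on $c$. Applying it, given $X$, to the centred coordinates and their negatives proves the claim. ∎

## B Additional proofs

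**Proof of Lemma A.1.** Truncate $W_t$ at $\pm T^{\eta/2}$. This alters one of the summands with probability $O(T^{-A})$, and it alters each mean by $O(1/T)$. Let $p=\lceil m\log^2T\rceil$. If $n\le p$, the centred truncated sum is at most $CT^{\eta/2}\sqrt{np}$ in absolute value.

If $n>p$, split the sum into $p$ residue classes, each with at most $2n/p$ terms. By the coupling lemma of Berbee (1979), $k$ variables, each with $\beta$-mixing coefficient at most $b$ with respect to its predecessors, agree with independent copies outside an event of probability $kb$. Within a class, $b\le Ce^{-c\log^2T}$. Hoeffding's inequality then bounds every class sum by $CT^{\eta/2}\sqrt{n/p}\,\log T$, outside an event of probability $O(T^{-A})$.

In both cases the total is at most $CT^{\eta/2}\sqrt{np}\,\log T=o(T^\eta\sqrt{nm})$. ∎

**Proof of Lemma A.2.** For $\theta\in[0,1]$, let $Q^\theta$ be the value of $Q_n(v/m)$ for the regressors $\xi((t-\theta)/m)$. By stationarity, its law does not depend on $\theta$. If $f$ is feasible for $q_{n/m}(v)$, then its values at the points $(t-\theta)/m$ are feasible for $Q^\theta$. Hence $\int_0^1Q^\theta\,\mathrm d\theta\le m\,q_{n/m}(v)$. Take expectations and use (4). ∎

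The next lemma gives the reverse bound on short blocks.

**Lemma B.1.** *Assume (B3). Let $(m,v)$ run through a sequence of one of the following types, and define $\iota$ accordingly.*

- *(a) $v\to0$, and $\iota=\mathcal I_0$.*
- *(b) $v\to v_\infty\in(0,\infty)$, $m\to\infty$, and $\iota=\mathcal I(v_\infty)>0$.*
- *(c) Example 1 with $v\to\infty$, $m/v\to\infty$, and $\iota=1/(3v)$.*
- *(d) Example 2 with $v\to\infty$, $m/v^2\to\infty$, and $\iota=c_{\rm AR}/v^2$.*

*For every $\eta>0$ there are a constant $M$ and integers $b=O(m)$ such that*
$$
\liminf\ \mathbb E\min\Big\{\frac{Q_b(v/m)}{b\,\iota},\,M\Big\}\ge1-\eta .
$$

*Proof.* (a) Let $b=Sm$ for an integer $S$, and write $\widehat\Gamma=\widehat\Gamma_{\{1,\dots,b\}}$. By (B3), the entries of $X_tX_t'$ have autocovariances at most $Ce^{-ck/m}$ at lag $k$. So $\mathbb E\|\widehat\Gamma-\Gamma\|^2\le C/S$, uniformly in $m$.

For large $S$, we thus have $(1-\eta/2)\Gamma\preceq\widehat\Gamma\preceq2\Gamma$ with probability at least $1-\eta/2$. Note that $\min\{x'\Gamma x:x_d\ge1\}=\mathcal I_0$. On this event, (A.2) gives $(Q_b/b)^{1/2}\ge((1-\eta/2)\mathcal I_0)^{1/2}-CSv$. The claim follows with $M=1$.

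(b) Let $E_S$ be the event that $\int_0^S\xi\xi'$ is positive definite. As in (a), $\mathbb P(E_S)\to1$. Also, $q_S/S\le S^{-1}\int_0^S\xi_d^2$ is bounded in $L^2$. By (4) and the continuity of $\mathcal I$, we can choose $\bar v>v_\infty$ and an integer $S$ with
$$
\mathbb E[q_S(\bar v)1_{E_S}]\ge(1-\eta/2)S\iota .
$$
Let $b=Sm$ and fix a sample path in $E_S$. On $[0,S]$, we have $\xi(\lceil ms\rceil/m)\to\xi(s)$ boundedly, so $\widehat\Gamma$ converges to a positive definite matrix. By (A.2) and $Q_b/b\le\widehat\Gamma_{dd}$, the minimizers in $Q_b(v/m)$ stay uniformly bounded.

Let $f$ be the linear interpolation of a minimizer at the points $t/m$, constant on $[0,1/m]$. It is eventually feasible for $q_S(\bar v)$, and $Q_b/m-\int_0^S(\xi'f)^2\to0$. Hence $\liminf Q_b/b\ge q_S(\bar v)/S$ on $E_S$. Apply Fatou's lemma and take $M$ large.

(c) Put $b=m$ and $w=v/m$. If $Z_{t-k}=-Z_{t+1+k}$, then every feasible path satisfies
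$$
|X_{t-k}'f_{t-k}-X_{t+1+k}'f_{t+1+k}|\ge2-(2k+1)w,
$$
and consequently
$$
(X_{t-k}'f_{t-k})^2+(X_{t+1+k}'f_{t+1+k})^2\ge2\big(1-(k+\tfrac12)w\big)_+^2. \tag{B.1}
$$
The sum of the right-hand side over $k\ge0$ is asymptotically equal to $2/(3w)$.

Let $\Pi$ be the number of switches of $\zeta$ in $(0,1)$. Almost surely, their $2/v$-neighbourhoods are eventually disjoint and contained in $(0,1)$. Applying (B.1) around each switch gives $\liminf3vQ_m/m\ge2\Pi$. Since $\mathbb E[2\Pi]=1$, Fatou's lemma proves the claim for large $M$.

(d) Fix $S$, and let $b=\lceil Sm/v^2\rceil$ and $\ell=b/m$. Put $z=\zeta(0)$ and $\omega=\sup_{[0,\ell]}|\zeta-z|$. Let $\omega_1$ be the modulus of continuity of $\zeta$ on $[0,\ell]$ at distance $1/m$.

For a feasible path, let $\theta\ge1$ be its second coordinate at $t=1$, and put $g_t=-\{f_{t,1}+(f_{t,2}-\theta)z\}/\theta$. Then
$$
X_t'f_t=\theta(Z_t-g_t)+(f_{t,2}-\theta)(Z_t-z).
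$$
The last term is at most $v\ell\omega$ in absolute value, and $g$ has increments at most $(1+|z|)v/m$. Interpolating $g$ gives
$$
v(Q_b/b)^{1/2}\ge v\Delta_\ell\big(\zeta,(1+|z|)v\big)-v^2\ell\omega-v\omega_1-(1+|z|)v^2/m .
$$
Let $\zeta_v(s)=v(\zeta(s/v^2)-z)$. By the equation for $\zeta$, the pair $(z,\zeta_v)$ converges in law to $(z,\sqrt2B)$ in $\mathbb R\times C[0,S+1]$, with $B$ independent of $z$. Since $v^2\ell\to S$ and $v^2/m\to0$, the three error terms are $o_p(1)$. As $\Delta$ is continuous in its three arguments,
$$
v\Delta_\ell\big(\zeta,(1+|z|)v\big)=\Delta_{v^2\ell}(\zeta_v,1+|z|)\ \xrightarrow{\ d\ }\ \Delta_S(\sqrt2B,1+|z|). \tag{B.2}
$$
Brownian scaling gives $\mathbb E\Delta_S(\sqrt2B,c)^2=4c^{-2}\,\mathbb E\Delta_{c^2S/2}(B,1)^2$. The second moment of the limit in (B.2) is therefore at most $c_{\rm AR}$, and it tends to $c_{\rm AR}$ as $S\to\infty$. Here $0<c_{\rm AR}<\infty$ by Step 1 of the proof of Proposition 5.1, which does not use this lemma. Choose $S$ large and then $M$ large. ∎

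**Proof of Proposition 4.1.** Constant paths give $\mathcal I\le\mathcal I_0$. Lemmas A.2 and B.1(a) give $\mathcal I(0+)\ge\mathcal I_0$. The function $\rho\mapsto\rho^2\mathcal I(\mu/\rho)$ is continuous, strictly increasing where it is positive, and ranges from $0$ to $\infty$. So (5) has a unique solution, and $\rho^*\ge\tau/\sqrt{\mathcal I_0}$. If $v_0>0$ satisfies $\mathcal I(v_0)\ge\mathcal I_0/2$, then $\rho^*\le\max\{\mu/v_0,\tau\sqrt{2/\mathcal I_0}\}$. This proves part 1. Part 2 follows from $v^*\le\sqrt{\mathcal I_0}\,\mu/\tau$.

For part 3 we use the Lipschitz minorant of $\xi_d$, an object studied for Lévy processes by Abramson and Evans (2014). Put
$$
g_v(s)=\inf_{t\in\mathbb R}\{\xi_d(t)+v|s-t|\},\qquad R_v=\xi_d-g_v\ge0. \tag{B.3}
$$
The function $g_v$ is $v$-Lipschitz and the process $R_v$ is stationary. The path with intercept $-g_v$, $d$-th coordinate one and all other coordinates zero shows that $\mathcal I(v)\le\mathbb ER_v(0)^2$.

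With $H_k=\sup_{[k,k+1]}|\xi_d|$, we have $R_1(0)\le H_0+\sup_{k\in\mathbb Z}(H_k+1-|k|)_+$. This is square integrable because $\mathbb EH_0^3<\infty$. A stationary càdlàg process is almost surely continuous at zero, so $R_v(0)\downarrow0$ as $v\to\infty$. Hence $\mathcal I(v)\to0$.

If $\rho^*=O(\tau)$ along a subsequence, then $v^*\to\infty$ along it, and (5) gives the contradiction $\tau^2=o(\tau^2)$. ∎

**Proof of Proposition 5.1.**

**Step 1: bounds on $\kappa$.** Let $B$ be two-sided, and apply (B.3) to $B$ with $v=1$. Then $R_1(s)$ is the maximum of two independent exponential variables with rate 2. It has mean $3/4$ and variance $5/16$. The function $g_1+3/4$ shows that $\kappa\le5/16$.

Next, let $g$ be 1-Lipschitz, and let $p$ have a square integrable derivative $\dot p$ and vanish at $0$ and $S$. Expanding $(B-g+\dot p)^2\ge0$ and integrating by parts gives
$$
\int_0^S(B-g)^2\ge\int_0^S\big(-2\dot pB-2|p|-\dot p^2\big).
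$$
Take $p(s)=\int_{\mathbb R}k(s-t)\,\mathrm dB(t)$ with $k(t)=\frac\pi{16}e^{-8|t|/\pi}$. Then
$$
\mathbb E\dot p(s)B(s)=k(s)-\frac\pi{16},\qquad \mathbb E|p(s)|=\frac\pi{32},\qquad \mathbb E\dot p(s)^2=\frac\pi{32}.
$$
Since $\mathbb Ep(s)B(s)$ is bounded, cutting $p$ off linearly on the first and last unit intervals changes the expected integral by $O(1)$. Hence $\kappa\ge\pi/8-\pi/16-\pi/32=\pi/32$.

**Step 2: lower bounds on $\mathcal I$, and Example 1.** Lemmas A.2 and B.1(c),(d) with $m=\lceil v^3\rceil$ give both asymptotic lower bounds on $\mathcal I(v)$.

In Example 1, let $x(s)$ be the distance from $s$ to the nearest switch. The path $f=(-\zeta\min\{1,vx\},1)'$ is feasible, and $|\xi'f|=(1-vx)_+$. Each switch contributes at most $2/(3v)$ to the integral, and switches occur at rate $1/2$. Thus $\mathcal I(v)\le1/(3v)$.

**Step 3: a reference path in Example 2.** The equation for $\zeta$ (for $x\le1$) and stationarity (for $x>1$) give
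$$
\mathbb E\sup_{|t|\le x}|\zeta(t)-\zeta(0)|^{10}\le Cx^5\qquad(x>0).
$$
If $R_v(0)>y/v$, then there are an integer $k\ge0$ and a $|t|\le2^{k+1}y/v^2$ with $|\zeta(t)-\zeta(0)|>2^ky/v$. Summing Markov's inequality over $k$ gives $\mathbb P(vR_v(0)>y)\le Cy^{-5}$. Hence $\mathbb ER_v(0)^4\le C/v^4$. The reference path $f^0=(-g_v,1)'$ is $v$-Lipschitz and satisfies $\xi'f^0=R_v$.

Fix $\eta\in(0,1/2)$ and an integer $S$, and let $\ell=S/v^2$. Put $z=\zeta(0)$ and $\omega=\sup_{[0,\ell]}|\zeta-z|$. On each of the $S$ subintervals of $[0,\ell]$ of length $1/v^2$, the process $R_v$ changes by at most $1/v$ plus the oscillation of $\zeta$. Therefore
$$
\mathbb E\sup_{[0,\ell]}R_v^4\le CS/v^4,\qquad \mathbb E\omega^4\le CS^2/v^4. \tag{B.4}
$$
Here and in Step 4, $C$ does not depend on $S$, $\eta$ or $v$.

**Step 4: improving the reference path.** Let $g$ attain $\Delta_\ell(\zeta,(1+|z|)v)$. Clipping $g$ to the range of $\zeta$ does not increase the distance, so we may assume $|g-z|\le\omega$. Put
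$$
y=\frac{g-z}{1+|z|},\qquad f^1=\big(-z-y,\ 1-\operatorname{sgn}(z)\,y\big)'.
$$
The path $f^1$ is $v$-Lipschitz, and $\xi'f^1=\zeta-g-\operatorname{sgn}(z)\,y\,(\zeta-z)$. On $[0,\ell]$ we thus have
$$
|\xi'f^1-(\zeta-g)|\le\omega^2,\qquad\|f^1-f^0\|_\infty\le2\omega+R_v .
$$
Call the window $[0,\ell]$ *regular* if $\sup\|f^1-f^0\|_\infty\le\eta^2S/v$. By (B.4), it is irregular with probability at most $C\eta^{-8}S^{-2}$.

On an irregular window, set $f=f^0$. On a regular window, set
$$
f=f^0+\phi\,(f^1-f^0),\qquad\phi(s)=\min\Big\{1,\frac s{\eta\ell},\frac{\ell-s}{\eta\ell}\Big\}.
$$
In either case, $f$ is $(1+\eta)v$-Lipschitz, its second coordinate is at least $1-S/v$, and it agrees with $f^0$ at both ends of the window.

On a regular window, convexity gives $(\xi'f)^2\le(\xi'f^1)^2+(1-\phi)R_v^2$. Using the Cauchy–Schwarz inequality for the irregular case, we obtain
$$
\frac{v^2}\ell\,\mathbb E\int_0^\ell(\xi'f)^2\le\mathbb E\big\{v\Delta_\ell(\zeta,(1+|z|)v)+v\omega^2\big\}^2+C\eta+\frac C{\eta^4S}.
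$$
Since $\Delta_\ell\le\omega$, (B.4) shows that $(v\Delta_\ell)^2$ is uniformly integrable and that $v\omega^2\to0$ in $L^2$. By (B.2), the first term on the right has a limit of at most $c_{\rm AR}$ as $v\to\infty$.

Repeat the construction on consecutive windows and divide the resulting path by $1-S/v$. This gives a feasible path for the speed $(1+\eta)v/(1-S/v)$. Hence
$$
\limsup_{v\to\infty}v^2\mathcal I(v)\le(1+\eta)^2\Big(c_{\rm AR}+C\eta+\frac C{\eta^4S}\Big).
$$
Let $S\to\infty$ and then $\eta\to0$. ∎

**Proof of Proposition A.3.** Passing to subsequences, we may assume $v\to v_\infty\in[0,\infty]$. Note that $m/v^*=T\rho^*/(2L)\to\infty$. We check that Lemma B.1 applies.

- If $v_\infty=0$, we are in case (a).
- If $0<v_\infty<\infty$, then $m\to\infty$. Eventually $v^*>v_\infty$, so $\mathcal I(v_\infty)\ge\mathcal I(v^*)>0$. We are in case (b).
- If $v_\infty=\infty$, the regressors are those of Example 1 or 2. Example 1 gives case (c). In Example 2, (5) and Proposition 5.1 give $(v^*)^2\le C\mu/\tau$. Then $m/v^2\ge cT\tau\to\infty$, and we are in case (d).

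In every case, $\iota\sim\mathcal I(v)\ge\mathcal I(v^*)$.

Given $\eta$, take $b$ and $M$ from Lemma B.1, and put
$$
W_t=\min\big\{Q_{\{t+1,\dots,t+b\}}(v/m)/(b\iota),\,M\big\}.
$$
A run $J$ contains $|J|-b+1$ runs of length $b$, and each index lies in at most $b$ of them. Hence $Q_J(v/m)\ge\iota\sum_tW_t$, where the sum is over these runs. By Lemma A.1, with high probability and simultaneously for all $J$,
$$
\sum_tW_t\ge(|J|-b)\,\mathbb EW_0-T^{\nu/4}\sqrt{|J|m}.
$$
For $|J|\ge Th_0\ge mT^\nu$, the right-hand side is at least $(1-\eta-o(1))|J|$. Since $\eta$ is arbitrary, the claim follows. ∎

**Proof of Remark 5.4.** Divide time into cells of $m$ consecutive indices, each centred at a switch. By (B.1), each cell contained in $J$ contributes at least $2\sum_{0\le k<m/2}(1-(k+\frac12)w)_+^2$ to $Q_J(w)$.

One path attains this value on all cells at once. Its slope is one and its intercept is $-X_{t,2}\min\{1,(k+\frac12)w\}$, where $k+\frac12$ is the distance from $t$ to the nearest switch. Comparing the sum with $2m\int_0^{1/2}(1-mws)_+^2\,\mathrm ds$ gives
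$$
Q_J(w)\sim|J|\,\mathcal I(mw)\qquad\text{as }w\to0,\ |J|/m\to\infty,
$$
uniformly in the position of $J$, with $\mathcal I$ as stated in the remark.

This function is continuous and decreasing with $\mathcal I(0+)=1$, so part 1 of Proposition 4.1 holds. The display yields Proposition A.3 and shows that all blocks are good in the proof of Theorem 4.2. Finally, (A.1) holds with $\Gamma$ equal to the identity. The proofs of Theorems 4.2 and 4.3 use no other property of the regressors. ∎
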